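# Broadcast Rate of Event-Triggered Distributed Consensus Optimization over Time-Varying Graphs: Monotone versus Nonmonotone Thresholds

Claude

*Autonomous unpublished manuscript*

This paper asks which trigger thresholds make the broadcast rate of the event-triggered subgradient algorithm of Lü and Li tend to zero. We consider step-sizes $g(t)=g_0(t+d)^{-a}$, $1/2<a\le1$, and vanishing thresholds $\delta(t)$ with $\sum g(t)\delta(t)<\infty$, all of which preserve convergence. Suppose that the convex costs have bounded Lipschitz gradients and no common minimizer. Suppose also that the weight-balanced graphs are i.i.d. and contain 2-connected spanning subgraphs whose weights fluctuate independently with bounded densities. Then, for every nonincreasing threshold, broadcasts almost surely occupy a positive fraction of the time slots. The lower bound on this fraction does not depend on the threshold, the step-sizes, the costs, or the initial states. In contrast, for $a=1$ an explicit nonmonotone threshold needs only $O(\log^{3+\epsilon}T)$ broadcasts in $T$ iterations. Finally, an example shows that the lower bound fails for two agents.

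## 1. Introduction

Consensus-based subgradient methods [1] minimize a sum of private convex functions at the price of one exchange of states per iteration. Event triggering is meant to lower this price: an agent broadcasts only when its state has moved farther than a threshold from the value it last sent [2, 3].

Lü and Li [4] combined the two ideas on time-varying weight-balanced digraphs. They proved convergence for a geometric threshold and observed a broadcast rate of 2.5% over 800 simulated iterations. A geometric threshold eventually falls far below the step-size, so one expects this saving to be temporary. The obvious remedy is a slower threshold. With steps $g(t)$ of order $1/t$, even a threshold $\delta(t)$ of order $1/\log^2t$ preserves convergence. Since the gradient moves an agent by $O(g(t))$ per step, one would then predict about $\sum_{t\le T}g(t)/\delta(t)=O(\log^3T)$ broadcasts. We ask whether this prediction is right.

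Work on related iterations bounds the optimization error in terms of the threshold and measures the saving in experiments [5–7]. The exclusion of Zeno behavior [2, 3] bounds the number of events from above. Long-run inter-event times have been studied for planar control loops [8] and for consensus driven by additive noise [9]. The closest result that we know is due to He et al. [10], who proved that a decaying threshold gives a vanishing communication rate in distributed estimation. Their consensus gain tends to zero, whereas the gain in [4] is constant. We know of no earlier lower bound on the broadcast rate of the algorithm of [4].

*Contributions.* Our results concern power-law step-sizes and vanishing thresholds with $\sum g\delta<\infty$.

Firstly, we prove that no nonincreasing threshold saves more than a constant factor (Theorem 13). This holds for every problem with bounded Lipschitz gradients and no common minimizer, on i.i.d. balanced networks whose weights fluctuate independently on a 2-connected spanning subgraph. The fluctuations may be arbitrarily small. In this setting the geometric threshold eventually produces a broadcast in every slot.

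Secondly, under the graph and cost assumptions of [4] alone, a nonmonotone threshold makes the rate vanish. For steps of order $1/t$ it nearly attains the predicted count (Theorem 14).

Thirdly, we give a two-agent example in which a decreasing threshold does achieve a vanishing rate (Proposition 15).

The prediction fails because broadcasts cause further broadcasts. Each one shifts a held value by more than $\delta$, which typically sets the agents moving at a speed of order $\delta$. A long silence requires the held values to land close to an equilibrium, and relative precision $\theta$ buys about $1/\theta$ silent steps. With two agents such landings can have frequency of order $\theta$, so the mean silence diverges. On a 2-connected graph we bound their frequency by $O(\theta^{3/2})$, so the mean stays finite.

Section 2 states the model. Section 3 proves the two theorems, Section 4 treats two agents, and Section 5 concludes.

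## 2. Preliminaries and Concepts

### 2.1. Algebraic Graph Theory

At time $t$ the agents $V=\{1,\dots,N\}$ interact through a digraph with nonnegative weights $W(t)=[w_{ij}(t)]$. Its Laplacian acts on $x\in(\mathbb R^n)^N$ by $(L(t)x)_i=\sum_jw_{ij}(t)(x_i-x_j)$. The digraph is *weight-balanced* if $\sum_jw_{ij}(t)=\sum_jw_{ji}(t)$ for all $i$. The components of $L(t)x$ then sum to zero. A sequence of digraphs is *uniformly strongly connected* if, for some $B$, the union of any $B$ consecutive digraphs is strongly connected.

An undirected graph with at least three vertices is *2-connected* if it stays connected after the deletion of any one vertex. A ring is an example. Every edge of such a graph lies on a cycle.

### 2.2. Notations

Norms are Euclidean. For $x\in(\mathbb R^n)^N$ and $J\subseteq V$, put
$$\bar x=\frac1N\sum_ix_i,\qquad D_J(x)=\max_{i,j\in J}\|x_i-x_j\|,\qquad D(x)=D_V(x).$$
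The letters $C,c$ denote positive constants that depend only on the network model and on the gain $h$ introduced below. They may change from line to line. Bounds written with $O(\cdot)$ or $o(\cdot)$ may depend on all the data.

### 2.3. Distributed Optimization Problem

The agents minimize $f=\sum_if_i$, where $f_i:\mathbb R^n\to\mathbb R$ is convex. Let $X^*$ be the set of minimizers and $f^*$ the optimal value. We write $\nabla F(x)=(\nabla f_i(x_i))_{i\in V}$ for a vector of subgradients. The first assumption is taken from [4]. The next two are needed only for the lower bound.

**Assumption 1** (standing conditions). The set $X^*$ is nonempty and the subgradients are uniformly bounded. The digraphs are weight-balanced and uniformly strongly connected. For the gain $h>0$, the diagonal entries and the nonzero entries of $I-hL(t)$ are at least a fixed positive constant.

**Assumption 2** (fluctuating weights). We have $W(t)=W^0(t)+\Xi(t)$, where $W^0(t)$ is nonnegative and weight-balanced, and $\Xi(t)$ is the symmetric weight matrix of a 2-connected graph $H(t)$ on $V$. The triples $(W^0(t),H(t),\Xi(t))$ are i.i.d. Given $W^0(t)$ and $H(t)$, the edge weights $\xi_e(t)\ge0$ of $H(t)$ are independent and have densities bounded by a fixed constant.

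Thus the topology may switch and may contain directed links.

**Assumption 3** (smoothness and heterogeneity). Each $f_i$ has a $\Lambda$-Lipschitz gradient, and the $f_i$ have no common minimizer.

For $x,x'\in X^*$, the quantities $f_i(x')-f_i(x)-\langle\nabla f_i(x),x'-x\rangle$ sum to zero, and each is at least $\|\nabla f_i(x')-\nabla f_i(x)\|^2/(2\Lambda)$. Hence
$$\kappa=\|\nabla F(x^*,\dots,x^*)\|>0$$
does not depend on $x^*\in X^*$. Heterogeneity cannot simply be dropped, since agents that start at a common minimizer never move.

## 3. Main Results

### 3.1. Distributed Subgradient Algorithm

From an arbitrary deterministic $x(0)=\hat x(0)$, the algorithm of [4] iterates
$$x(t+1)=x(t)-hL(t)\hat x(t)-hg(t)\nabla F(x(t)).\tag{1}$$
Agent $i$ broadcasts at time $t\ge1$ exactly when
$$\|x_i(t)-\hat x_i(t-1)\|>\delta(t).\tag{2}$$
In that case $\hat x_i(t)=x_i(t)$, and otherwise $\hat x_i(t)=\hat x_i(t-1)$. Thus $\|x_i(t)-\hat x_i(t)\|\le\delta(t)$. As in [4], the latest broadcast value of an agent is available to its current neighbors.

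An *event* is a time at which at least one agent broadcasts. Let $K(T)$ count the events up to time $T$. The number of broadcasts lies between $K(T)$ and $NK(T)$.

**Assumption 4** (step-sizes). We have $g(t)=g_0(t+d)^{-a}$ with $g_0,d>0$ and $1/2<a\le1$.

A deterministic positive sequence $\delta$ is *admissible* if $\delta(t)\to0$ and $\sum_tg(t)\delta(t)<\infty$. The convergence argument of [4] covers all such sequences.

**Lemma 5** (convergence). *Under Assumption 1 there is $\chi\in(0,1)$ such that every solution of $x(s+1)=(I-hL(s))x(s)+u(s)$ satisfies*
$$D(x(t))\le C\chi^{t-s}D(x(s))+C\sum_{k=s}^{t-1}\chi^{t-1-k}\|u(k)\|.\tag{3}$$
*If also Assumption 4 holds and $\delta$ is admissible, then all states in (1) converge to one point of $X^*$.*

*Proof.* The entries of a product of $k$ consecutive matrices $I-hL(s)$ are within $C\chi^k$ of $1/N$; see [1] or [4, Lemma 7]. This gives (3). In (1) we have $\|u(k)\|=O(\delta(k)+g(k))$. Hence $D(x(t))\to0$ and, because $g$ decreases, $\sum_tg(t)D(x(t))<\infty$. For every $x^*\in X^*$, the subgradient inequality gives, as in [4, (42)],
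$$\|\bar x(t+1)-x^*\|^2\le\|\bar x(t)-x^*\|^2-\frac{2hg(t)}N\big(f(\bar x(t))-f^*\big)+O\big(g(t)D(x(t))+g(t)^2\big).$$
By [11, Lemma 7], such an inequality, with a summable last term and $\sum g=\infty$, implies that $\bar x(t)$ converges to a point of $X^*$. □

### 3.2. Broadcast-Rate Analysis for Monotone Thresholds

In this subsection Assumptions 1–4 hold, and $\delta$ is admissible and nonincreasing. Consequently $tg(t)\delta(t)\to0$ and $\delta(t)=O(1/\log t)$. Let $\mathcal F_s$ be generated by the network variables before time $s$. It determines $x(s)$ and $\hat x(s)$.

We shall cut time into blocks on which the threshold and the gradient term are nearly constant. Put
$$A=24N+1,\qquad c_0=\frac1{10N}.$$
We use a small parameter $\eta\le1/(4NA)$, to be chosen in terms of $h$ and the network model. The constants $C,c$ in Lemmas 6–11 do not depend on $\eta$. After $\eta$ we choose a large deterministic time $t_0$, which may depend on all the data.

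For a starting time $t$, measure lengths in units of $\delta(t)$:
$$z(s)=\frac{x(s)}{\delta(t)},\quad y(s)=\frac{\hat x(s)}{\delta(t)},\quad q(s)=\frac{\delta(s)}{\delta(t)},\quad U(s)=D(y(s)).$$
With $1/0=\infty$, define
$$b=\frac{hg(t)\nabla F(x(t))}{\delta(t)},\quad\rho=\|b\|,\quad\nu=\|\bar b\|,\quad\ell=\Big\lfloor\min\{\sqrt{t/\rho},\,1/\nu\}\Big\rfloor.$$

- The time $t$ is *late* if $t\ge t_0$, $\|\nabla F(x(t))\|\ge\kappa/2$, and $\nu\le\eta\rho$.
- A late time is *fast* if $\rho>\eta$ or $U(t)>1$.
- A late time is *slow* if it is not fast and $q(t+A\ell)\ge1-\eta$.

By Lemma 5, almost surely every sufficiently large time is late. Uniformly over late times,
$$\ell=O\big(\sqrt{t\delta(t)/g(t)}\big),\qquad\text{so}\qquad\ell g(t)\to0,\quad\ell=O\big(t/\sqrt{\log t}\big).\tag{4}$$

In Lemmas 6–11 we condition on $\mathcal F_t$, suppose that $t$ is slow, and consider only times in the block $[t,t+A\ell]$. There $1-\eta\le q\le1$, and $\ell\ge1/\eta$ when $t_0$ is large.

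**Lemma 6** (frozen gradient). *On the block,*
$$z(s+1)=z(s)-hL(s)y(s)-b-\varepsilon(s),\qquad\varepsilon(s)=\Big(\frac{g(s)}{g(t)}-1\Big)b+\varepsilon'(s),\tag{5}$$
*where $\varepsilon(s)$ is $\mathcal F_s$-measurable and*
$$\|\varepsilon'(s)\|\le\frac\eta{2\ell},\qquad\|\varepsilon(s)\|\le\frac{2A}\ell,\qquad\|\bar\varepsilon(s)\|\le\frac\eta\ell.\tag{6}$$
*Moreover, $U(s)\le C$ and $\|z(s+1)-z(s)\|\le C$.*

*Proof.* Equation (5) defines $\varepsilon'$, and $\|\varepsilon'(s)\|\le h\Lambda g(t)\|z(s)-z(t)\|$. We have $0\le1-g(s)/g(t)\le A\ell/t$. So the first term of $\varepsilon(s)$ has norm at most $A/\ell$, and by (4) its mean has norm at most $A/t\le\eta/(2\ell)$. It therefore suffices to prove the first bound in (6).

Suppose that (6) holds before time $s$. Then $\|\bar z(s)-\bar z(t)\|\le2A$. Since $D(z(t))\le3$, inequality (3) gives $D(z(s))\le C$. Hence $\|z(s)-z(t)\|\le C$, and (4) yields (6) at time $s$. The last two assertions follow from $D(z(s))\le C$ and (5). □

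The mean Laplacian $\mathcal L=\mathbb EL(s)$ is balanced and strongly connected, so it is invertible on vectors of zero mean. Let $y^*$ be the vector of zero mean with $(h\mathcal Ly^*)_i=\bar b-b_i$. It is the configuration of held values that offsets the differences between the gradients. Put $R(s)=D(y(s)-y^*)$. For small $\eta$,
$$D(y^*)\le C\rho\le c_0/4,\qquad\|h\mathcal Ly(s)+b\|\ge cR(s).\tag{7}$$

**Lemma 7** (length of a silence). *Let $s$ be a stopping time. Let $s+\tau$ be the next event or the end of the block, whichever comes first. Then $\mathbb E[\tau\mid\mathcal F_s]\le C/R(s)$.*

*Proof.* Before time $s+\tau$, each $z_i$ stays within distance 1 of $y_i(s)$. Hence $\|z(s+\tau)-z(s)\|\le C$. The terms $\varepsilon$ contribute at most $2A^2$ to this difference. Wald's identity applied to (5) gives $\|h\mathcal Ly(s)+b\|\,\mathbb E[\tau\mid\mathcal F_s]\le C$. Now use (7). □

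**Lemma 8** (precise landings). *Let $0<\theta\le c_0$ and $y^\circ\in\{0,y^*\}$. Let $J$ be $V$, or $V$ with one agent removed. Given $\mathcal F_s$, the following hold.*

*(a) The probability that an agent of $J$ broadcasts at $s+1$ and $D_J(y(s+1)-y^\circ)\le\theta$ is at most $C\theta/U(s)$.*

*(b) The probability that at least two agents broadcast at $s+1$ and $R(s+1)\le\theta$ is at most $C\theta^2/U(s)^2$.*

*Proof.* Condition also on $W^0(s)$ and $H=H(s)$. By a union bound it suffices to treat each possible set $S$ of broadcasters separately. Call $\|y_i(s)-y_j(s)\|$ the length of the edge $\{i,j\}$. The weight $\xi_{ij}$ affects only $z_i(s+1)$ and $z_j(s+1)$. It moves them along opposite directions, at a speed equal to $h$ times that length.

(a) Suppose first that $J\not\subseteq S$. The graph induced by $H$ on $J$ is connected, so it has an edge $\{i,j\}$ with $i\in S$ and $j\notin S$. The outcome under study requires
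$$\|z_i(s+1)-y_j(s)-y_i^\circ+y_j^\circ\|\le\theta.\tag{8}$$
It also requires $\|z_i(s+1)-y_i(s)\|>1-\eta$. So it is impossible unless the edge has length at least $1-\eta-\theta-c_0/4\ge1/2$. Given the other weights, (8) then confines $\xi_{ij}$ to an interval of length $C\theta$. This suffices because $U(s)\le C$.

If $J\subseteq S$, take an edge $\{i,j\}$ of length at least $U(s)/N$, labeled so that $i\in J$, and any $k\in J\setminus\{i\}$. The weight $\xi_{ij}$ moves $z_i(s+1)-z_k(s+1)$ at speed at least $hU(s)/N$. It is therefore confined to an interval of length $C\theta/U(s)$.

(b) Suppose that $S\ne V$. At least two agents $i,i'\in S$ have neighbors $j,j'\notin S$, since otherwise $H$ would have a cut vertex. Apply (8) to both edges. The weight $\xi_{ij}$ does not affect $z_{i'}(s+1)$, and $\xi_{i'j'}$ does not affect $z_i(s+1)$. So the probability is at most $C\theta^2$.

If $S=V$, take an edge $e$ of length at least $U(s)/N$. A cycle through $e$ contains another edge $e'$ of length at least $U(s)/N^2$. The vector $z(s+1)$ is affine in $(\xi_e,\xi_{e'})$. The two coefficient vectors have zero mean and norm at least $cU(s)$. The cosine of their angle has modulus at most $1/2$, since the edges share at most one vertex. Hence $D(z(s+1)-y^*)\le\theta$ confines $(\xi_e,\xi_{e'})$ to a set of area at most $C\theta^2/U(s)^2$. □

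Call a time $s$ *wide* if $U(s)>c_0$, and *narrow* otherwise.

**Lemma 9** (consecutive narrow events). *If $s<s'$ are consecutive events and both are narrow, then all agents broadcast at $s'$, and $(s'-s)\nu\ge1/(4N)$.*

*Proof.* If one agent broadcasts at $s'$ and another does not, then $U(s')\ge1-\eta-c_0>c_0$. Hence all broadcast. The vector $z(s')-y(s)$ thus has diameter at most $2c_0$, and all its components have norm greater than $1-\eta$. Its mean has norm at least $1-3c_0$.

On the other hand, $\|\bar z(s)-\bar y(s)\|\le1-1/N$, because some agent broadcasts at $s$. So $\|\bar z(s')-\bar z(s)\|\ge1/(2N)$. By (5) and (6), this norm is at most $(s'-s)\nu+A\eta$. □

The next lemma is the main step.

**Lemma 10** (a wide time produces many events). *Let $s_0\le t+(A-1)\ell$ be a wide stopping time and put $m=\lfloor\ell/(5N)\rfloor$. Given $\mathcal F_{s_0}$, the expected number of events in $(s_0,s_0+m)$ is at least $cm$.*

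*Proof.* All expectations are conditional on $\mathcal F_{s_0}$. The events cut $I=[s_0,s_0+m)$ into *periods* on which $y$ is constant. The first period is wide and $m\nu<1/(4N)$. So, by Lemma 9, every narrow period is entered from a wide time.

Fix $\theta$ with $1/m\le\theta\le c_0^2$. We first prove that
$$\mathbb E\,\#\{\text{periods with }R\le\theta\}\le Cm\theta^{3/2}.\tag{9}$$
Fix an agent $p$ and put $J=V\setminus\{p\}$. The broadcasts of agents in $J$ cut $I$ into *runs*, on which only $y_p$ can change. Call a run *aligned* if $D_J(y-y^*)\le\theta$ on it.

*Step 1: the expected number of aligned runs is at most $Cm\sqrt\theta$.* Consider an aligned run that starts at $s+1>s_0$. If $U(s)>\sqrt\theta$, such a start has conditional probability at most $C\sqrt\theta$ by Lemma 8(a). If $U(s)\le\sqrt\theta$, it terminates a period with $U\le\sqrt\theta$. That period is narrow, so it was entered from a wide time. By Lemma 8(a), applied to $V$ and $y^\circ=0$, the expected number of these periods is at most $Cm\sqrt\theta$. The first run adds at most $1\le m\sqrt\theta$.

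*Step 2: given the past at its start, an aligned run contains at most $C$ wide times in expectation.* Put $\omega_{ij}=\mathbb Ew_{ij}(s)$. Choose distinct $j,j'\in J$, each adjacent to $p$ in $H(s)$ with positive probability. Then $\omega_{jp},\omega_{j'p}>0$. Consider
$$Z=\omega_{j'p}z_j-\omega_{jp}z_{j'}.$$
Let the run start at $s_1$ and have length $\sigma$. For $k\le\sigma$, let $Y_k$ be $Z(s_1+k)-Z(s_1)$ with the contributions of $\varepsilon$ removed. The agents $j,j'$ do not broadcast strictly between $s_1$ and $s_1+\sigma$, so Lemma 6 gives $\|Y_k\|\le C$.

The value $y_p$ cancels from the conditional mean of $Y_{k+1}-Y_k$. This mean is therefore one vector $\mu$ throughout the run. Optional stopping gives $\|\mu\|\,\mathbb E\sigma\le C$, and then
$$\mathbb E\sum_{k<\sigma}\|Y_{k+1}-Y_k\|^2=\mathbb E\|Y_\sigma\|^2-2\,\mathbb E\sum_{k<\sigma}\langle Y_k,\mu\rangle\le C.\tag{10}$$
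On the run, $D_J(y)\le\theta+c_0/4\le c_0/2$. At a wide time we therefore have $\|y_p-y_j\|\ge c_0/2$. When $\{p,j\}$ is an edge of $H(s)$, the increment of $Y$ is affine in $\xi_{pj}$ with coefficient $h\omega_{j'p}(y_p-y_j)$. This weight has a bounded density, so the conditional second moment of the increment is at least $c$. Step 2 now follows from (10).

*Step 3: proof of (9).* A period with $R\le\theta$ is narrow, so it is entered from a wide time $s$. By Lemma 8(b), the expected number of entries with at least two broadcasters is at most $Cm\theta^2$. If $p$ alone broadcasts, then $s$ is a wide time in an aligned run for $p$. By Steps 1 and 2, the expected number of such times is at most $Cm\sqrt\theta$. At each of them, entry has conditional probability at most $C\theta$ by Lemma 8(a). Summing over $p$ proves (9).

*Step 4: counting time.* Let $1/m\le\theta_0\le c_0^2$. By (9) and Lemma 7, the periods with $\theta/2<R\le\theta$ have expected total length at most $Cm\sqrt\theta$. Those with $R\le1/m$ have length at most $m$ each, and so contribute at most $C\sqrt m$. Summing over $\theta=\theta_0,\theta_0/2,\dots$ bounds the expected time spent with $R\le\theta_0$ by $Cm\sqrt{\theta_0}$.

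Fix the constant $\theta_0$ so that this is at most $m/2$. Each remaining period has conditional expected length at most $C/\theta_0$. Hence the expected number of periods is at least $cm$. All but the first start with an event, and $m$ is as large as required when $\eta$ is small. □

It remains to rule out that the agents stay narrow by always broadcasting simultaneously.

**Lemma 11** (reaching a wide time). *With probability at least $1/32$, some time $s\le t+(A-1)\ell$ of the block is wide.*

*Proof.* Put $k=3N\ell$. We first claim that, for every stopping time $s\in[t,t+6k]$, an event occurs in $(s,s+2k]$ with conditional probability at least $1/2$.

If $\ell=\lfloor1/\nu\rfloor$, then $\bar z$ moves by at least $6N(1/2-\eta)>2$ on this interval. This forces an event.

Otherwise $\ell^2\rho/t\ge1/2$. In the absence of events, $z(s)-2z(s+k)+z(s+2k)$ has norm at most $4\sqrt N$. By (5) and (6), it is also within distance 1 of $\zeta+Qb$, where
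$$\zeta=h\sum_{r=0}^{k-1}\big(L(s+r)-L(s+k+r)\big)y(s),\qquad Q=\sum_{r=0}^{k-1}\frac{g(s+r)-g(s+k+r)}{g(t)}.$$
By (4), $Q=(a+o(1))k^2/t\ge k^2/(2t)$. Thus $Q\rho\ge9N^2/4>4\sqrt N+1$. The conditional law of $\zeta$ is symmetric, so $\langle\zeta,b\rangle\ge0$ with probability at least $1/2$. In that case $\|\zeta+Qb\|\ge Q\rho$, and an event must occur. This proves the claim.

Let $T_1<T_2<T_3<T_4$ be the first four events after $t$. By the claim, $T_4\le t+8k=t+(A-1)\ell$ with probability at least $1/16$. Let $\mathcal B$ be the set of outcomes for which this holds and all four events are narrow. It suffices to show that $\mathbb P(\mathcal B)\le1/32$.

On $\mathcal B$, Lemma 9 shows that all agents broadcast at $T_2$ and $T_3$, and that
$$(T_3-T_2)\nu\ge\frac1{4N},\qquad(T_4-T_3)\nu\ge\frac1{4N}.\tag{11}$$
We may therefore assume that $A\ell\nu\ge1/(4N)$. For small $\eta$, (6) then gives $\|\bar\varepsilon\|\le\nu/10$. By (11), Lemma 7, and Markov's inequality,
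$$\mathbb P\big(\mathcal B,\ R(T_3)>\lambda\nu\big)\le C/\lambda.$$
Fix $\lambda$ so that this is at most $1/64$, and require $\lambda\eta\le c_0$.

Put $u=U(T_2)$. On $\mathcal B$ we have $u\ge c\rho$. Indeed, otherwise $\|hL(s)y(T_2)\|\le\rho/2$ for every $s$, and projecting (5) on $b$ gives $(T_3-T_2)\rho\le C$. For small $\eta$ this contradicts (11), since $\nu\le\eta\rho$.

Now condition on $\mathcal F_{T_2}$, with $z(T_2)=y(T_2)$ and $u\ge c\rho$. For $s\ge T_2$ put $r(s)=\|\bar z(s)-\bar z(T_2)\|$. All increments of $\bar z$ lie within $\nu/10$ of $-\bar b$. Hence $r$, and with it $r-q$, increases by at least $\nu/2$ per step.

Suppose that $\mathcal B$ occurs with $T_3=s+1$ and $R(T_3)\le\lambda\nu$. Then $z(s+1)-z(T_2)$ has diameter at most $\lambda\nu+C\rho+u\le Cu$, and all its components have norm greater than $q(s+1)$. There is no event in $(T_2,s]$. Consequently
$$r(s)-q(s)\le0,\qquad r(s+1)-q(s+1)\ge-Cu.\tag{12}$$
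At most $Cu/\nu$ times $s$ satisfy (12). Moreover, (12) is $\mathcal F_s$-measurable, because balance makes $\bar z(s+1)$ a function of the past alone. At each such $s<T_3$, Lemma 8(b) bounds the conditional probability of the required landing by $C(\lambda\nu/u)^2$. Therefore
$$\mathbb P\big(\mathcal B,\ R(T_3)\le\lambda\nu\big)\le C\lambda^2\nu/\rho\le C\lambda^2\eta\le1/64$$
for small $\eta$. □

We now fix $\eta$. It depends only on $h$ and the network model, so from here on $C$ and $c$ may depend on it.

**Lemma 12** (fast times). *There is an integer $k_0\le C$ such that, if $t$ is fast, an event occurs in $(t,t+k_0]$ with conditional probability at least $c$. At any late time $t$, the conditional probability that $t+1$ is not an event is at most $C/\rho$.*

*Proof.* Put $\sigma=\max\{\rho,U(t)\}$ and $v_s=hL(s)y(t)+b$. Given $\mathcal F_t$, the vectors $v_s$, $s\ge t$, are i.i.d. We show that there is an $\mathcal F_t$-measurable unit vector $w$ with
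$$\mathbb P\big(\langle w,v_s\rangle\ge c\sigma\big)\ge c,\qquad\text{and that}\qquad\mathbb P\big(\|v_s\|\le2\sqrt N\big)\le C/\sigma.\tag{13}$$

If $U(t)\le c_1\rho$ for a sufficiently small constant $c_1$, then $\|v_s-b\|\le\rho/2$, and we take $w=b/\rho$.

Otherwise $H(s)$ always has an edge $\{i,j\}$ with $\|y_i(t)-y_j(t)\|\ge c\sigma$. Given $H(s)$ and all other weights, the component of $(v_s)_i$ along $y_i(t)-y_j(t)$ has density at most $C/\sigma$. This gives the second bound in (13). Some fixed pair of this length is an edge with probability at least $N^{-2}$. The corresponding component, with a suitable sign, gives the first bound.

Silence at $t+1$ requires $\|v_t\|\le2\sqrt N$, which proves the second assertion. If $t$ is fast, then $\sigma>\eta$. During $k_0$ silent steps the increments of $z$ differ from $-v_s$ by at most $k_0\rho/t+2\sqrt Nh\Lambda g(t)=o(\sigma)$. By (13), with probability at least $c^{k_0}$, silence would thus move $z$ by at least $k_0c\eta/2$. Choose $k_0$ so that this exceeds $2\sqrt N$. □

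**Theorem 13** (positive broadcast rate). *Let Assumptions 1–4 hold. There is $c_*>0$, depending only on $h$ and the network model, such that for every nonincreasing admissible threshold and every initial state,*
$$\liminf_{T\to\infty}\frac{K(T)}T\ge c_*\qquad\text{almost surely}.$$
*If in addition $\sum_t\delta(t)/g(t)<\infty$, as for the geometric threshold of [4], then almost surely every sufficiently large time is an event.*

*Proof.* Starting at $t_0$, divide time into consecutive blocks. A block starting at $t$ has length $k_0$ if $t$ is fast and length $A\ell$ if $t$ is slow. Otherwise it has length 1 and is called *idle*. Each length is known at the start of its block. By Lemmas 10–12, the conditional expected number of events in a nonidle block $(t,t+m]$ is at least $cm$.

We next count the idle blocks starting in $[T,2T)$. Almost surely, for large $T$, all these starting times are late. An idle start $t$ then satisfies $\delta(t+A\ell)<(1-\eta)\delta(t)$. Put $\delta_j=(1-\eta)^j\delta(T)$, and let $s_j$ be the first time at which $\delta\le\delta_{j+1}$. If $\delta_{j+1}<\delta(t)\le\delta_j$, then $t<s_j\le t+A\ell$. By (4), the number of idle starts is at most
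$$\sum_{j\ge0}O\big(\sqrt{T\delta_j/g(T)}\big)=O\big(\sqrt{T\delta(T)/g(T)}\big)=o(T).$$

Take $T=2^r$. By (4), the blocks starting in $[T,2T)$ have total length $T+o(T)$, and the sum of their squared lengths is $O(T^2/\sqrt r)$. Apply the Azuma–Hoeffding inequality with predictable ranges. The number of events in these blocks falls below the sum of the conditional expectations by more than $cT/2$ with probability at most $\exp(-c'\sqrt r)$, where $c'>0$ may depend on the data. These probabilities are summable in $r$. Hence, almost surely, $K(4T)\ge cT/3$ for all large $T=2^r$. This proves the first assertion.

At late times $1/\rho=O(\delta(t)/g(t))$. The second assertion therefore follows from Lemma 12 and the Borel–Cantelli lemma. □

### 3.3. Broadcast-Rate Analysis for Nonmonotone Thresholds

Theorem 13 suggests lowering the threshold until the held values nearly agree and then raising it. Alternating rounds of consensus with local computation is a known idea in time-triggered optimization [12, 13]. Here the threshold alone produces this alternation, with (1) and (2) unchanged.

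Fix $\epsilon>0$ and put
$$\alpha=\frac1{2+\epsilon},\qquad\Gamma(t)=\sum_{s<t}g(s),\qquad\gamma_k=(k+1)^\alpha-k^\alpha.$$
The $k$th *phase* is $P_k=\{t:k^\alpha\le\Gamma(t)<(k+1)^\alpha\}$. Empty phases are ignored. Let $t_k=\min P_k$ and $n_k=\lceil\log^{1+\epsilon}(t_k+2)\rceil$. For $t\in P_k$ define
$$\delta(t)=\begin{cases}g(t),&t<t_k+n_k,\\ g(t)+\gamma_k\log(k+2),&t\ge t_k+n_k.\end{cases}\tag{14}$$
This threshold uses no information about the graphs or the costs.

**Theorem 14** (vanishing broadcast rate). *Let Assumptions 1 and 4 hold. With the threshold (14), all states converge to one point of $X^*$, and*
$$K(T)=O\big(\Gamma(T)^{2+\epsilon}\log^{1+\epsilon}T\big).$$
*This is $O(\log^{3+2\epsilon}T)$ when $a=1$. For every $a\in(1/2,1]$ it is $o(T)$ when $\epsilon$ is small enough.*

*Proof.* We have $\sum_{t\in P_k}g(t)\le\gamma_k+g(t_k)$ and $\sum_k\gamma_k^2\log^2(k+2)<\infty$. Together with $\sum g^2<\infty$ and the Cauchy–Schwarz inequality, this shows that $\delta$ is admissible. Lemma 5 gives convergence.

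Since $\Gamma(2t)-\Gamma(t)$ is bounded away from zero and $\gamma_k\to0$, we have $P_k\subseteq[t_k,2t_k]$ for large $k$. So $g$ varies by a bounded factor on $P_k$. Suppose that $s=t_k+n_k-1$ lies in $P_k$. By (3) and (14),
$$D(\hat x(s))=O\big(\chi^{n_k}+g(t_k)\big)=O(g(t_k)).$$
Until the next event in $P_k$, each state therefore moves by $O(g(t))$ at step $t$. If $t\in P_k$, $t>s$, and there is no event in $(s,t)$, then
$$\|x_i(t)-\hat x_i(s)\|\le g(s)+O\big(\Gamma(t)-\Gamma(s)\big)=O(\gamma_k).$$
For large $k$ this is below $\delta(t)$. By induction, all events in $P_k$ occur in its first $n_k$ slots. At most $\Gamma(T)^{2+\epsilon}+1$ phases start by time $T$, and the bound follows. □

## 4. A Two-Agent Example

We now show that random weights alone do not force a positive rate. Let $N=2$ and $n=h=1$. Let $w_{12}(t)=w_{21}(t)=\xi_t/2$, with the $\xi_t$ independent and uniform on $[1/2,3/2]$. Take
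$$f_1(x)=\sqrt{1+(x-1)^2},\quad f_2(x)=f_1(-x),\quad g(t)=\frac1{t+1},\quad\delta(t)=\frac1{\sqrt{t+1}},$$
and $x_2(0)=-x_1(0)$. All hypotheses of the first assertion of Theorem 13 hold, except that $H(t)$ is a single edge.

**Proposition 15.** *In this example, $K(T)/T\to0$ almost surely.*

*Proof.* By symmetry $x_2=-x_1$, the agents broadcast together, and
$$x_1(t+1)=x_1(t)-\xi_t\hat x_1(t)+O(1/(t+1)).$$
By (3), $|\hat x_1(t)|\le C_1\delta(t)$ for large $t$, with a constant $C_1\ge2$.

Fix an integer $M\ge10$ and an event at a large time $t$, and measure lengths in units of $\delta(t)$. Over the next $4M$ steps the threshold is $1-o(1)$, and the gradient terms sum to $o(1)$. Without these errors the dynamics are as follows. After an event with $|\hat x_1|=v$, the next event occurs when a partial sum of the $\xi$'s first exceeds $1/v$. If the overshoot is $\omega\in(0,3/2]$, the new modulus is $|1+(\omega-1)v|$. Each of the following three statements has a margin that absorbs the $o(1)$ errors.

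(i) If $v<1/3$, then either the silence lasts $M$ steps or the new modulus exceeds $1/2$.

(ii) Let $1/3\le v\le1.1$. With probability at least $c$, a partial sum falls in $[1/v-0.08,\,1/v-0.04]$ and the next $\xi$ is at least $1.45$. Then $\omega\ge1.37$, and the new modulus exceeds $1.1$.

(iii) Let $1.1<v\le C_1$ and $1\le k\le M$. With probability $1/(2kC_1)$, the next $\xi$ lies in $[1,\,1+1/(2kC_1)]$. An event then occurs at once, with new modulus at most $1/(2k)+o(1)$. The following $k$ steps move $x_1$ by at most $3/4+o(1)$, so they are silent.

Let $\Delta$ be the time taken by the next four events. Combining (i)–(iii) gives $\mathbb P(\Delta\ge k\mid\mathcal F_t)\ge c/k$ for $k\le M$ and all large $t$, with $c$ independent of $M$. Thus $\mathbb E[\min(\Delta,M)\mid\mathcal F_t]\ge c\log M$.

Group the events in fours and apply the strong law for bounded martingale differences. This gives $\limsup K(T)/T\le4/(c\log M)$ almost surely. Let $M\to\infty$. □

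## 5. Conclusion and Future Work

Under Assumptions 1–4, every nonincreasing admissible threshold leaves the algorithm of [4] with a number of broadcasts linear in the number of iterations. A threshold that is allowed to rise makes this number sublinear, and polylogarithmic for steps of order $1/t$. These statements count broadcasts per iteration and do not compare the accuracy reached by the two kinds of threshold.

The lower bound does not cover deterministic weights, such as the periodic example of [4], or graphs that are connected only over time. Those cases remain open, as do graphs with cut vertices and the best value of $c_*$.

## References

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, no. 1, pp. 48–61, 2009.

[2] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, no. 1, pp. 245–252, 2013.

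[3] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," arXiv:1712.00429.

[4] Q. Lü and H. Li, "Event-triggered discrete-time distributed consensus optimization over time-varying graphs," *Complexity*, 2017.

[5] Y. Kajiyama, N. Hayashi, and S. Takai, "Distributed subgradient method with edge-based event-triggered communication," *IEEE Transactions on Automatic Control*, vol. 63, no. 7, pp. 2248–2255, 2018.

[6] J. Kim and W. Choi, "Gradient-push algorithm for distributed optimization with event-triggered communications," arXiv:2111.06315.

[7] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang, and G. Y. Li, "Event-triggered gossip for distributed learning," arXiv:2602.19116.

[8] A. Rajan and P. Tallapragada, "Asymptotic behavior of inter-event times in planar systems under event-triggered control," arXiv:2201.02090.

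[9] D. Meister, F. Aurzada, M. A. Lifshits, and F. Allgöwer, "Time- versus event-triggered consensus of a single-integrator multi-agent system," arXiv:2303.11097.

[10] X. He, Y. Xing, J. Wu, and K. H. Johansson, "Event-triggered distributed estimation with decaying communication rate," arXiv:2103.06035.

[11] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Transactions on Automatic Control*, vol. 60, no. 3, pp. 601–615, 2015.

[12] K. I. Tsianos, S. Lawlor, and M. G. Rabbat, "Communication/computation tradeoffs in consensus-based distributed optimization," in *Advances in Neural Information Processing Systems 25*, 2012.

[13] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Transactions on Automatic Control*, vol. 64, no. 8, pp. 3141–3155, 2019.
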